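# The Influence of One Observation on Least Absolute Deviation Regression: A Two-Thirds Law for General Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence function predicts that one observation moves a least absolute deviation (LAD) fit with $p$ predictors by about $\sqrt p/n$. We study the actual change. The main result is a finite-sample inequality that holds for any design matrix and any convex penalty. It needs independent responses with densities bounded below near the fit, and a slack condition on the dual variables.

A small random perturbation of the observation weights guarantees the slack condition. With such weights and fixed tuning, deleting or corrupting a typical response moves a typical fitted value of the weighted group LAD-LASSO by $O_P(s^{2/3}/n)$, where $s$ is the expected number of selected predictors.

For ordinary LAD with a smooth sub-Gaussian design and smooth integrable errors, no perturbation is needed. When $C\log n\le p\le cn$, the mean change in the estimator, truncated at one, is $p^{2/3}/n$ up to logarithmic factors from above and below.

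**Keywords:** Empirical influence curve, Least absolute deviation, Group LASSO, Stability

# Chapter 1. Introduction

The dissertation [1] combines the LAD criterion, leverage weights and a group penalty to select groups of predictors in the presence of outliers. It closes by asking for the empirical influence curves of its methods. Such a curve records how far an estimate moves when one observation is added, deleted or corrupted. This paper bounds that movement for arbitrary designs. For ordinary LAD it finds the order of the movement, up to logarithms, over a large class of designs.

## 1.1 Problem Description

Given responses $y_j$, nonzero rows $x_j\in\mathbb R^p$ and weights $w_j\ge1$, consider the criterion

$$F(b)=\sum_{j=1}^n w_j\,|y_j-x_j^Tb|+R(b),\tag{1.1}$$

where $R$ is finite, nonnegative and convex. Ordinary LAD has $w_j=1$ and $R=0$. The group LAD-LASSO and its adaptive version have $R(b)=2n\sum_k\lambda_k\|b_k\|_2$. The two weighted (WLAD) methods are obtained by first multiplying $(x_j,y_j)$ by a leverage weight $\omega_j\in(0,1]$ computed from the design.

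### 1.1.1 Why the Empirical Curve Is Needed

Suppose the predictors are standardized and the errors have density $f$. The influence function says that a new observation $(x,y)$ changes the LAD estimator by $\pm x/(2nf(0))$, a vector of length about $\sqrt p/n$. This calculation treats the criterion as quadratic. An LAD fit, however, passes exactly through $p$ observations, and a new one changes which these are. We show that this effect can dominate the classical term.

### 1.1.2 Why General Designs Are Needed

Grouped predictors arise from factors and spline bases, and leverage weights distort the rows further. Such designs are far from Gaussian. The group penalty is also not strongly convex. A useful bound should rely on neither property.

## 1.2 Overview

Chapter 2 reviews earlier work. Chapter 3 gives the main inequality and applies it to outliers in the $y$-direction and in both directions. Chapter 4 gives upper and lower bounds for ordinary LAD. Chapter 5 concludes, and Appendix A contains the proofs.

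# Chapter 2. Literature Review

## 2.1 Influence Curves

Croux [8] showed that the empirical influence curve of the median has a random limit. Ellis [11] studied data sets at which LAD is unstable. Avella-Medina [4] derived population influence functions for penalized M-estimators. The weighted LAD-LASSO is due to Arslan [3].

## 2.2 Leave-One-Out Analysis

The stability bounds of Bousquet and Elisseeff [7] and the leave-one-out expansions of El Karoui [9] rely on a ridge penalty. El Karoui and Purdom [10] showed that the jackknife overestimates variance when $p$ is proportional to $n$. Bellec and Koriyama [6] compare fits on overlapping subsamples, for Gaussian designs and smooth losses.

The preprint [19] studies $K$-fold cross-validation in the proportional regime. There LAD is a critical case, and powers of $K^{1/3}$ appear when $n\to\infty$ before $K\to\infty$. We know of no published bound on the effect of a single observation that has the exponent $2/3$ and allows a general design.

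## 2.3 Ideas Used in the Proofs

The count of interpolated observations goes back to Koenker and Bassett [13]. Random weights are a familiar resampling device [12]. Their use to prevent near-ties follows the isolation lemma [16] and the winner-gap bounds of Beier and Vöcking [5]. The balance between weak constraints and small gaps resembles marginal stability in physics [17]. A cubic scaling law for near-optimal solutions was found numerically in combinatorial optimization by Aldous and Percus [2].

# Chapter 3. Weighted and Penalized LAD with an Arbitrary Design

## 3.1 The Main Inequality

Let $F$ and $\tilde F$ be two criteria of the form (1.1) with the same data and with penalties $R$ and $\tilde R$. An extra observation can be absorbed into $\tilde R$. Let $b$ and $\tilde b$ be the minimizers of smallest norm.

Write $t_j=x_j^Tb$ and $r_j=y_j-t_j$. Optimality gives dual variables $u_j$ with

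$$|u_j|\le w_j,\qquad u_jr_j=w_j|r_j|,\qquad \sum_ju_jx_j\in\partial R(b).\tag{3.1}$$

Let $W_j(t)$ be the infimum of $F$, with its $j$th term removed, over $\{b:x_j^Tb=t\}$. A tilde marks the corresponding quantities for $\tilde F$. We make three assumptions.

- **(A1)** Given the design, the weights, the penalties and intervals $J_1,\dots,J_n$, the responses are independent and have densities. The density of $y_j$ is at least $f_0>0$ on $J_j$.
- **(A2)** Both criteria attain their minima for every response vector. Almost surely, neither $W_j$ nor $\tilde W_j$ has a linear piece of slope $\pm w_j$.
- **(A3)** (Slack condition.) For some $S>0$, for both criteria and all $0<\epsilon\le1$,
$$E\,\#\{j:\ r_j=0,\ y_j\in J_j,\ w_j-|u_j|\le\epsilon\}\le S\epsilon .$$

Define

$$N(L)=\#\{j:\ t_j,\tilde t_j\in J_j,\ |t_j-\tilde t_j|>L\},\qquad \mathcal E=[F(\tilde b)-F(b)]+[\tilde F(b)-\tilde F(\tilde b)].$$

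Both brackets are nonnegative. If the perturbation is one extra observation $(x_0,y_0)$ of weight $w_0$, then $\mathcal E\le w_0|x_0^T(\tilde b-b)|$.

**Theorem 3.1. (Stability Inequality)** *Under (A1)–(A3), for all $L,M>0$ and $0<\epsilon\le1$,*

$$E\big[N(L)\,1\{\mathcal E\le M\}\big]\le\frac{16\,S\epsilon}{f_0L}+\frac{64\,M}{f_0\,\epsilon L^2}.$$

When $4M\le SL$, the best choice of $\epsilon$ gives $64\sqrt{SM}/(f_0L^{3/2})$. The effect of an observation on the other fitted values is therefore controlled by the cube root of its effect on its own fitted value. Neither the design nor the dimension appears in the bound.

Some slack condition is necessary. For the median of an even sample, an arbitrarily small penalty moves the fit across the whole central gap, while $\mathcal E$ is arbitrarily small.

## 3.2 Weights

Fix $\kappa\in(0,1]$. We call the weights *jittered* if $w_j=1+\kappa\xi_j$, where the $\xi_j$ are standard exponential variables, independent of each other and of the data.

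For the rest of this chapter:

- The design and the penalty $R$ are fixed and arbitrary, and $n\ge2$.
- The responses satisfy (A1).
- All minima are attained, which is automatic for group penalties.
- The number $s\ge1$ bounds the expected number of zero residuals among the unaltered observations, in each fit considered.

One may always take $s=p$. For a group penalty, $s$ may be any bound on the expected number of selected predictors, even if $p>n$. Lemma A.2 proves these facts and shows that jittering gives (A3) with $S=s/\kappa$.

## 3.3 Outliers in the Y-Direction

Let $b$ be the full fit. Let $b^{(i)}$ be the fit after observation $i$ is deleted, or after $y_i$ is replaced by an arbitrary fixed number.

**Theorem 3.2. (Two-Thirds Bound for Every Design)** *Use jittered weights, and draw distinct indices $i,j$ uniformly at random. Let $\mathcal A$ be the event that both fits have fitted values in $J_i$ at $x_i$ and in $J_j$ at $x_j$. For every $\gamma\ge1$,*

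$$P\left(\mathcal A,\ \ |x_j^T(b^{(i)}-b)|>\gamma\,\frac{s^{2/3}}{\kappa^{1/3}\,n f_0}\right)\le\frac{163+2\kappa\log\gamma}{\gamma}.$$

In a linear model, take $J_j$ to be an interval of fixed length around $x_j^T\beta$. The event $\mathcal A$ then asks only that four fitted values lie within a constant of the truth.

The theorem needs no moment, eigenvalue or incoherence condition. It is informative even when $s$ is proportional to $n$, where the bound has order $n^{-1/3}$.

It covers all four methods of [1], provided the weights are jittered and the $\lambda_k$ and $\omega_j$ are held fixed. For the WLAD methods, multiplying by $\omega_j\le1$ only increases the response density, and the conclusion concerns $\omega_j|x_j^T(b^{(i)}-b)|$.

## 3.4 Outliers in the X- and Y-Directions

Now add an arbitrary fixed point $(x_0,y_0)$ with weight one, and let $h$ be the change in the estimator. Let $\|\cdot\|$ be any norm, and suppose $|x_0^Tv|\le\rho\|v\|$ for all $v$.

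**Theorem 3.3. (Bounded Leverage)** *Use jittered weights and let $\alpha>0$. Let $\mathcal A$ be the event that at least $\alpha n$ rows have both fitted values in $J_j$ and satisfy $|x_j^Th|\ge\|h\|$. For every $L>0$,*

$$P(\mathcal A,\ \|h\|>L)\le\frac{288\max\{\sqrt{s\rho/\kappa},\ \rho\}}{\alpha\,nf_0L}.$$

Consider the leverage weight $\min\{1,p/(x^T\Sigma^{-1}x)\}$ and a norm proportional to $(v^T\Sigma v)^{1/2}$. Every weighted point then has $\rho=O(\sqrt p)$, however remote it is. For fixed $\alpha$, $\kappa$ and $f_0$, its influence on $\mathcal A$ is $O_P(p^{3/4}/n)$.

# Chapter 4. Ordinary LAD

## 4.1 Assumptions

In this chapter $w_j=1$ and $R=0$. The observations are independent copies of $y=x^T\beta+e$. For a constant $K_0$, we assume the following.

- **(B1)** The error $e$ is independent of $x$, has median zero, and satisfies $E|e|<\infty$.
- **(B2)** $Exx^T=I$, and $E\exp(v^Tx)\le\exp(K_0\|v\|^2/2)$ for all $v$.
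- **(B3)** The densities $\pi$ of $x$ and $f$ of $e$ are positive and twice continuously differentiable, with $\nabla^2\log\pi\succeq-K_0I$ and $(\log f)''\ge-K_0$.

Norms are now Euclidean. The positive constants $c,C$ depend only on $K_0$ and $f$. Other covariance matrices are handled by a linear change of variables.

The coordinates of $x$ need not be independent. For example, add Gaussian noise of fixed variance to any centered sub-Gaussian vector and standardize. The result satisfies (B2) and (B3). The errors may be normal, logistic, $t_3$ or $t_5$.

## 4.2 Theoretical Properties

Let $h$ be the change in the LAD estimator when one more independent observation from the model is added to a sample of size $n$.

**Theorem 4.1. (Upper Bound)** *Under (B1)–(B3), if $p\le cn$, then for all $\gamma>0$,*

$$P\left(\|h\|>\gamma\,\frac{p^{2/3}\log^{1/6}(en/p)}{n}\right)\le\frac C\gamma+Ce^{-p}.$$

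In the proportional regime this gives $\|h\|=O_P(n^{-1/3})$. The next theorem shows that the exponent is attained by every design in the class.

**Theorem 4.2. (Two-Thirds Law)** *Under (B1)–(B3), if $C\log n\le p\le cn$, then*

$$\frac{c\,p^{2/3}}{n\log^{2/3}n}\ \le\ E\min\{1,\|h\|\}\ \le\ \frac{C\,p^{2/3}\log^{7/6}n}{n}.$$

The influence function thus understates the mean influence by a factor of $p^{1/6}$, up to logarithms. The factor diverges once $p/\log^4n\to\infty$, however small $p/n$ may be.

# Chapter 5. Conclusion

One inequality controls the empirical influence of an observation on weighted and penalized LAD fits, whatever the design. For smooth sub-Gaussian designs it gives the correct power of the dimension, which is $2/3$ rather than the classical $1/2$.

The results have limits. Theorems 3.2 and 3.3 need jittered weights and do not allow retuning after the data change. Theorem 3.3 concerns an outlier fixed in advance, and we do not claim that its exponent is sharp. The lower bound is proved in mean and for ordinary LAD. Removing the logarithms in Theorem 4.2 is left open.

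# Appendix A. Proofs of Theorems

## A.1 Preliminary Lemmas

The function $W_j$ is finite, nonnegative and convex, and it does not depend on $(y_j,w_j)$. Put

$$I_j=\{t:\ \partial W_j(t)\cap[-w_j,w_j]\ne\emptyset\},\qquad a_j=\sup I_j .$$

Then $I_j$ is a nonempty closed interval that does not depend on $y_j$.

**Lemma A.1.** *Under (A1) and (A2), the following hold almost surely.*

1. *For any $b'$ with residuals $r'_j$, we have $F(b')-F(b)\ge\sum_j(w_j|r'_j|-u_jr'_j)$, and every term is nonnegative.*
2. *The fitted value $t_j$ is the point of $I_j$ nearest to $y_j$. If $r_j=0$, then $u_j=W_j'(y_j)$.*
3. *As $y_j$ varies over $(a_j,\infty)$ with everything else fixed, $b$ stays constant and $G(y_j)=\tilde F(b)-\min\tilde F$ is nondecreasing.*

*Proof.* By (3.1), $R(b')-R(b)\ge\sum_ju_j(r_j-r'_j)$. Adding the losses gives part 1. The same calculation without the $j$th loss gives $u_j\in\partial W_j(t_j)$.

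The value $t_j$ minimizes $W_j(t)+w_j|y_j-t|$. The point of $I_j$ nearest to $y_j$ satisfies the first-order condition, and (A2) makes the minimizer unique. Since $y_j$ has a density, $W_j$ is almost surely differentiable at $y_j$. This proves part 2.

For $y_j>a_j$, the minimizers of $F$ are exactly the vectors that attain $W_j(a_j)$, so $b$ is constant. Hence $\tilde F(b)$ increases in $y_j$ with slope $w_j$. Since $\min\tilde F$ is $w_j$-Lipschitz in $y_j$, part 3 follows. ∎

**Lemma A.2.** *With jittered weights, the slope condition in (A2) holds, and (A3) holds with $S=s/\kappa$. Almost surely, the number of zero residuals is at most the number of nonzero coefficients.*

*Proof.* Condition on everything except $w_j$. A convex function has countably many linear pieces and $w_j$ has a density, which gives the slope condition.

Put $\zeta=|W_j'(y_j)|$. By Lemma A.1, $r_j=0$ exactly when $w_j\ge\zeta$, and then $|u_j|=\zeta$. The hazard rate of $w_j$ is at most $1/\kappa$, so

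$$P(\zeta\le w_j\le\zeta+\epsilon)\le(\epsilon/\kappa)\,P(w_j\ge\zeta).$$

Summing over $j$ proves (A3).

Finally, suppose a vector supported on a set $A$ interpolates more than $|A|$ responses. Those responses then lie in a proper subspace determined by the design. There are finitely many such events, and each has probability zero. ∎

## A.2 Proof of Theorem 3.1

Put $d=L/2$. If $j$ is counted by $N(L)$, then $y_j$ is at least $d$ above the smaller fitted value or at least $d$ below the larger one. This gives four cases. They are permuted by exchanging $F$ with $\tilde F$ and by reversing the signs of $y$ and $b$. It is therefore enough to treat the event

$$t_j,\tilde t_j\in J_j,\qquad \tilde t_j>t_j+2d,\qquad y_j\ge t_j+d,\qquad \mathcal E\le M.\tag{A.1}$$

On this event, Lemma A.1 gives $t_j=a_j$, $\tilde a_j\ge\tilde t_j$ and $G(a_j+d)\le G(y_j)\le M$. So (A.1) implies

$$\Omega_j=\big\{[a_j,a_j+d]\subset J_j,\quad \tilde a_j>a_j+d,\quad G(a_j+d)\le M\big\}.$$

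The event $\Omega_j$ does not depend on $y_j$. Let $\Omega_j'$ be its intersection with $\{a_j+d/2<y_j<a_j+d\}$. By (A1),

$$P(\Omega'_j)\ge\tfrac12f_0d\,P(\Omega_j).\tag{A.2}$$

On $\Omega'_j$ we have $y_j\in J_j$, $r_j>d/2$ and $\tilde r_j\le0$. Monotonicity of $G$ also gives $\tilde F(b)-\tilde F(\tilde b)\le M$.

If $\tilde r_j<0$, then $w_j-\tilde u_j=2w_j\ge\epsilon$. Hence one of two alternatives holds on $\Omega_j'$:

- $\tilde r_j=0$ and $w_j-|\tilde u_j|\le\epsilon$. By (A3), the expected number of such $j$ is at most $S\epsilon$.
- $w_j|r_j|-\tilde u_jr_j\ge\epsilon d/2$. By part 1 of Lemma A.1, applied to $\tilde F$, there are at most $2M/(\epsilon d)$ such $j$.

Together with (A.2), this gives

$$\sum_jP(\Omega_j)\le\frac{2}{f_0d}\left(S\epsilon+\frac{2M}{\epsilon d}\right)=\frac{4S\epsilon}{f_0L}+\frac{16M}{f_0\epsilon L^2}.$$

Adding the four cases completes the proof. ∎

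## A.3 Proof of Theorem 3.2

Fix $i$, and absorb the original and altered losses of observation $i$ into the two penalties. By Lemma A.2, Theorem 3.1 applies to the other $n-1$ rows with $S=s/\kappa$. Choose

$$L=\frac{\gamma s^{2/3}}{\kappa^{1/3}nf_0},\qquad M=\frac{\gamma s}{nf_0},\qquad \epsilon=\frac{\kappa^{2/3}}{s^{1/3}}\le1 .$$

The bound in Theorem 3.1 equals $80n/\gamma$. The event in Theorem 3.2, intersected with $\{\mathcal E\le M\}$, therefore has probability at most $160/\gamma$.

It remains to bound $P(\mathcal A,\ \mathcal E>M)$. Both $x_i^Tb$ and $x_i^Tb^{(i)}$ lie in $I_i$. In the case of deletion this holds because $x_i^Tb^{(i)}$ minimizes $W_i$. On $\mathcal A$, it follows that

$$\mathcal E\le2w_i|x_i^T(b^{(i)}-b)|\le2w_i\,|I_i\cap J_i|,$$

where $|I_i\cap J_i|$ denotes length. Since $I_i$ does not depend on $y_i$,

$$f_0\,E|I_i\cap J_i|\le P(y_i\in I_i)=P(r_i=0).\tag{A.3}$$

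The average of the right side over $i$ is at most $s/n$. Also, $P(w_i>1+\kappa\log\gamma)=1/\gamma$. Markov's inequality now gives

$$P(\mathcal A,\ \mathcal E>M)\le\frac{1+2(1+\kappa\log\gamma)}{\gamma}.$$

Adding the two bounds proves the theorem. ∎

## A.4 Proof of Theorem 3.3

On $\mathcal A\cap\{L<\|h\|\le2L\}$, we have $N(L)\ge\alpha n$ and $\mathcal E\le2\rho L$. Apply Theorem 3.1 with $S=s/\kappa$ and $\epsilon=\min\{1,\sqrt{\rho/S}\}$. The probability of this event is at most

$$\frac{144\max\{\sqrt{S\rho},\rho\}}{\alpha nf_0L}.$$

Summing this bound over $L,2L,4L,\dots$ gives the result. ∎

## A.5 Tools for Ordinary LAD

Assume (B1)–(B3) and $p\le cn$, with $c$ small. By equivariance, take $\beta=0$. Let $J_j=J=[-1,1]$ and $f_0=\min_Jf$. The added observation has index $0$, and $h=\tilde b-b$.

Because the data have a density, the following hold almost surely:

- Any $p$ rows are linearly independent.
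- No vector interpolates $p+1$ observations.
- Whenever $p$ dual variables are solved from $\sum_ju_jx_j=0$, with the others set to signs, none equals $\pm1$.

Hence (A2) holds. Each fit is unique and interpolates exactly $p$ observations. Call the interpolated sets $B$ and $\tilde B$. Write $X$ for the design matrix of the first $n$ observations, and $X_T$ for its rows in a set $T$.

### A.5.1 Standard Estimates

Put $\psi_j=\nabla\log\pi(x_j)$ and $\chi_j=(\log f)'(y_j)$, and let $\Psi$ have rows $\psi_j^T$. By (B3),

$$\pi(x+v)\ge\pi(x)\exp\{v^T\nabla\log\pi(x)-K_0\|v\|^2/2\}.$$

Integrating over $x$ shows that $\psi_j$ satisfies the moment generating function bound in (B2). The same is true of $\chi_j$.

**(F1)** The norms $\|X\|$, $\|\Psi\|$ and $\|\chi\|$ are at most $C\sqrt n$ with probability at least $1-e^{-n}$, and their second moments are at most $Cn$. Also,
$$E\max_{|T|=p}\|X_T\|^2\le Cp\log(en/p).$$
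These bounds follow from Bernstein's inequality, a net of the sphere, and a union bound over $T$ [18, Chapter 4].

**(F2)** For a fixed orthogonal projection $\Pi$ of rank $d$,
$$E\exp\{\|\Pi x\|^2/(4K_0)\}\le2^{d/2}.$$
To see this, write $e^{a\|z\|^2}=E\,e^{\sqrt{2a}\,g^Tz}$ with $g$ standard normal, and use (B2). In particular $E\|\Pi x\|^4\le Cd^2$. The Paley–Zygmund inequality then gives $P(\|\Pi x\|^2\ge d/2)\ge c_0$, where $c_0>0$ depends only on $K_0$.

**(F3)** With probability at least $1-Ce^{-p}$, every $v$ satisfies $|x_j^Tv|\ge\|v\|/2$ for at least $c_0n/2$ indices $j$. This follows from (F2) with $d=1$ and the Vapnik–Chervonenkis inequality, as in [14]. The sets involved have VC dimension $O(p)$, and $p/n$ is small.

**(F4)** With probability at least $1-2e^{-p}$, both $\|b\|$ and $\|\tilde b\|$ are at most $C\sqrt{p/n}$.

To prove (F4), note that $E[F(v)-F(0)]\ge cn\delta^2$ whenever $\|v\|=\delta\le1$, by (B1) and (F2). Let $V$ be the largest absolute deviation of $F(v)-F(0)$ from its mean over $\|v\|\le\delta$. Symmetrization and the contraction principle [15, Theorem 4.12] give, for $\theta>0$,

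$$Ee^{\theta V}\le E\exp\Big\{4\theta\delta\,\Big\|\sum_j\pm x_j\Big\|\Big\},$$

where the signs are independent and symmetric. Apply (F2) to $n^{-1/2}\sum_j\pm x_j$. It follows that $V\le C\delta\sqrt{np}$ with probability at least $1-e^{-p}$. Now take $\delta$ to be a large multiple of $\sqrt{p/n}$ and use convexity. The proof for $\tilde b$ is the same.

### A.5.2 A Row Operation

The next lemma replaces jittering. Adding small multiples of one observation to many others shifts its dual variable and leaves everything else unchanged.

**Lemma A.3.**

1. *Condition (A3) holds with $S=Cp\sqrt{\log(en/p)}$.*
2. *Let $Z=\{j\in\{1,\dots,n\}\setminus B:\ \tilde u_j\ne u_j\}$. Let $\mathcal G$ be the event that $|Z|\le n/4$, $\|b\|\le1$, and $\|X\|$ satisfies the bound in (F1). Then*
$$E\Big[1_{\mathcal G}\sum_{i\in B\cap\tilde B}|\tilde u_i-u_i|\Big]\le C\,(E|Z|+1).$$

*Proof of part 1.* Fix $i$, and minimize $F$ subject to $x_i^Tb=y_i$. Let $\zeta$ be the dual variable of this constraint. Then $i\in B$ exactly when $|\zeta|\le1$. In that case the constrained fit is the LAD fit and $u_i=\zeta$.

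Partition the sample space according to the interpolated set of the constrained fit and its residual signs $\sigma_j$. Let $\Lambda$ be the set of rows that are not interpolated. Fix all observations outside $\Lambda$, and consider the lines

$$(x_j,y_j)\ \longmapsto\ (x_j,y_j)+\frac{\tau\sigma_j}{|\Lambda|}\,(x_i,y_i),\qquad j\in\Lambda,\quad\tau\in\mathbb R.\tag{A.4}$$

No residual changes along such a line, because observation $i$ has residual zero. The sum $\sum_{j\in\Lambda}\sigma_jx_j$ increases by $\tau x_i$. The optimality conditions therefore continue to hold, with $\zeta-\tau$ in place of $\zeta$. Thus each cell of the partition is a union of parallel lines, and Fubini's theorem applies.

Let $g(\tau)$ be the density of the data along one line. On the interval $|\zeta-\tau|\le1$,

$$\sup g\le\tfrac12\int g+\int|g'|.$$

The part of this interval where $|u_i|\ge1-\epsilon$ has length $2\epsilon$. Integrate over lines and sum over cells and over $i$. The expected count in (A3) is then at most

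$$\epsilon p+2\epsilon\,E\sum_{i\in B,\ |y_i|\le1}|A_i|,\qquad A_i=\frac1{n-p}\sum_{j\notin B}\sigma_j\,(x_i^T\psi_j+y_i\chi_j),$$

since $A_i$ is the value of $g'/g$ at the data. By the Cauchy–Schwarz inequality,

$$\sum_{i\in B,\ |y_i|\le1}|A_i|\le\frac{\sqrt p\,\|X_B\|\,\|\Psi\|+p\,\|\chi\|}{\sqrt{n-p}}.$$

Now (F1) gives the claim for $F$. The same argument with $n+1$ observations gives it for $\tilde F$.

*Proof of part 2.* Impose the constraint $x_i^Tb=y_i$ on both criteria, with dual variables $\zeta$ and $\tilde\zeta$. Partition according to both interpolated sets and both sign vectors. Let $\Lambda$ now consist of the rows $j\ge1$ whose residuals have the same nonzero sign in the two constrained fits.

The operation (A.4) preserves both residual vectors, and it lowers both $\zeta$ and $\tilde\zeta$ by $\tau$. Hence $\delta=|\zeta-\tilde\zeta|$ is constant on each line.

Consider a line that meets $\mathcal G\cap\{i\in B\cap\tilde B\}$. On it, $|\Lambda|\ge n/2$ and $\|x_i\|^2+y_i^2\le Cn$. By (B3), $(\log g)''\ge-C$ on the whole line.

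The event $i\in B\cap\tilde B$ occupies an interval of length $2-\delta$. On each side of it lies an interval of length $\delta$ on which $i\in B\triangle\tilde B$.

Let $\tau_0$ maximize $g$ on the middle interval. Move from $\tau_0$ in a direction in which the derivative of $g$ is nonnegative. Up to distance 2 in that direction, $g\ge c\,g(\tau_0)$. One side interval therefore has mass at least $c\,\delta\,g(\tau_0)$, while the middle interval has mass at most $2g(\tau_0)$. Integrating over lines gives

$$E\big[|\tilde u_i-u_i|;\ \mathcal G,\ i\in B\cap\tilde B\big]\le C\,P(i\in B\triangle\tilde B).$$

Finally, $\tilde B\subset B\cup Z\cup\{0\}$ and $|B|=|\tilde B|$. So $|B\setminus\tilde B|\le|Z|+1$ and $|B\triangle\tilde B|\le2(|Z|+1)$. Summing over $i$ completes the proof. ∎

## A.6 Proof of Theorem 4.1

We first bound $\mathcal E=|y_0-x_0^Tb|-|y_0-x_0^T\tilde b|$. It is at most $|x_0^Th|$, and also at most $|y_0|+|x_0^Tb|$. Let $I_0$ be the interval of Section A.1 for the added observation. It contains both $x_0^Tb$ and $x_0^T\tilde b$. There are three cases.

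- If $|x_0^Tb|>1/2$, then $\mathcal E\le(4|y_0|+2)(x_0^Tb)^2$.
- If $|x_0^Tb|\le1/2$ and $|x_0^T\tilde b|\le1$, then $\mathcal E\le|I_0\cap J|$.
- Otherwise $|I_0\cap J|\ge1/2$, so $\mathcal E\le(2|y_0|+1)|I_0\cap J|$.

The response $y_0$ is independent of $(I_0,x_0,b)$. By (A.3) and exchangeability, $f_0E|I_0\cap J|\le p/(n+1)$. Therefore

$$E\big[\mathcal E;\ \|b\|\le C\sqrt{p/n}\,\big]\le Cp/n.\tag{A.5}$$

On the events in (F1), (F3) and (F4), at most $\|Xb\|^2+\|X\tilde b\|^2\le Cp\le c_0n/4$ rows have a fitted value outside $J$. On these events, $\|h\|>2L$ implies $N(L)\ge c_0n/4$. Theorem 3.1, Lemma A.3 and (A.5) give

$$P(\|h\|>2L)\le Ce^{-p}+C\left(\frac p{nM}+\frac{S\epsilon}{nL}+\frac{M}{n\epsilon L^2}\right).$$

We may assume $S\ge p$. Take $M=\gamma p/n$, $\epsilon=(p/S^2)^{1/3}\le1$ and $L=\gamma(pS)^{1/3}/n$. Each term in the parentheses equals $1/\gamma$. Rescaling $\gamma$ by a constant proves the theorem. ∎

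## A.7 Proof of Theorem 4.2

The upper bound follows by integrating the tail bound of Theorem 4.1 over $(0,1)$. For the lower bound, we show that many dual variables outside $B$ must change, and then that this forces the fit to move. Put

$$q=\lceil(p/\log n)^{2/3}\rceil,\qquad m=\lceil C_1q\log n\rceil,\qquad \Delta_j=\tilde u_j-u_j,$$

where $C_1$ is a large constant. If $p/\log n$ is large enough, then $m\le p$ and $m^2\ge p\log n$.

**Step 1: a subspace on which the interpolated rows are small.** Take disjoint sets $T,U\subset\{1,\dots,n\}$ of sizes $m$ and $p-m$. Let $\Pi_U$ be the projection onto the null space of $X_U$, which has dimension $m$. By independence and (F2),

$$\sum_{j\in T}\|\Pi_Ux_j\|^2\le Cm^2\tag{A.6}$$

except with probability $e^{-2m^2}$. There are at most $n^p\le e^{m^2}$ pairs $(T,U)$. So (A.6) holds for all of them with probability at least $1-e^{-m^2}$.

Now draw $T$ uniformly from the $m$-subsets of $B$, independently of observation $0$, and set $U=B\setminus T$. By (A.6), at least half of the singular values of $X_T$ on the null space of $X_U$ are at most $C\sqrt m$. Hence there is a subspace $H$ of dimension $d=\lceil m/2\rceil$, chosen without using observation $0$, such that

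$$X_{B\setminus T}\,v=0,\qquad\|X_Tv\|\le C\sqrt m\,\|v\|\qquad(v\in H).\tag{A.7}$$

**Step 2: the new row is large on this subspace.** For $D\subset\{1,\dots,n\}$, let $H_D$ be the span of the projections onto $H$ of the rows in $D$.

By (F2), $\|\Pi_Hx_0\|^2\ge d/2$ with conditional probability at least $c_0$. By (F2) and a union bound, with probability at least $1-1/n$,

$$\|\Pi_{H_D}x_0\|^2\le Cq\log n\le d/4\qquad\text{for all }|D|\le4q.$$

The last inequality determines the choice of $C_1$.

Also, $|\tilde u_0|=1$ except with probability $p/(n+1)$. All the events of Steps 1 and 2, together with those in (F1) and (F4), therefore hold with probability at least $c_0/2$.

**Step 3: many dual variables change.** Work on these events, and suppose that $|Z|\le q$. Then $\mathcal G$ holds. Let $D$ consist of

- the set $Z$,
- the set $B\setminus\tilde B$, and
- the $q$ indices of $T\cap\tilde B$ with the largest $|\Delta_j|$, or all of them if there are fewer.

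Then $|D|\le4q$. Put $v=(\Pi_H-\Pi_{H_D})x_0$. This vector is orthogonal to every row in $D\cup(B\setminus T)$, and $x_0^Tv=\|v\|^2\ge d/4$.

Subtracting the two optimality conditions gives

$$\tilde u_0x_0+\sum_{j\in B\cup Z}\Delta_jx_j=0.$$

Take the inner product with $v$. Once the $q$ largest entries of a vector are removed, the Euclidean norm of the rest is at most $q^{-1/2}$ times the original $\ell_1$ norm. With (A.7), this gives

$$\|v\|^2=\Big|\sum_{j\in T\setminus D}\Delta_j\,x_j^Tv\Big|\le C\sqrt{m/q}\ \|v\|\sum_{j\in T\cap\tilde B}|\Delta_j|.$$

Thus $\sum_{j\in T\cap\tilde B}|\Delta_j|\ge c\sqrt q$.

There are now two possibilities. If $P(|Z|>q)\ge c_0/4$, then $E|Z|\ge cq$. Otherwise, the conclusion just obtained holds together with $\mathcal G$ with probability at least $c_0/4$. Averaging over $T$ and using part 2 of Lemma A.3, we get

$$c\sqrt q\le\frac mp\,E\Big[1_{\mathcal G}\sum_{j\in B\cap\tilde B}|\Delta_j|\Big]\le\frac{Cm}p\,(E|Z|+1).$$

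Here $p\sqrt q/m\ge cq$, and $q$ is large. In either case,

$$E|Z|\ge cq.\tag{A.8}$$

**Step 4: the fit must move.** Fix $j$ and condition on everything except $y_j$. By Lemma A.1, up to null sets, $j\in Z$ exactly when $a_j<y_j<\tilde a_j$ or the corresponding event occurs at the lower endpoints.

Suppose $a_j<\tilde a_j$, and put $a'=\min\{\tilde a_j,a_j+1\}$. For $y_j>a_j$, Lemma A.1 gives

$$x_j^Th\ge\min\{y_j,\tilde a_j\}-a_j .$$

Since $f(t)\le\int_t^\infty|f'|$, we have, conditionally,

$$P(a_j<y_j<a')\le E\big[|\chi_j|\,(\min\{y_j,a'\}-a_j)_+\big]\le E\big[|\chi_j|\min\{1,|x_j^Th|\};\ y_j>a_j\big].$$

On the remaining event $a_j+1\le y_j<\tilde a_j$, we have $|x_j^Th|\ge1$. The lower endpoints are treated in the same way. Hence

$$E|Z|\le E\sum_{j=1}^n(1+|\chi_j|)\min\{1,|x_j^Th|\}\le E\Big[(\sqrt n+\|\chi\|)\min\{\sqrt n,\ \|X\|\,\|h\|\}\Big].$$

By (F1), the right side is at most $Cn\,E\min\{1,\|h\|\}+Cne^{-n/2}$. Comparing with (A.8) gives $E\min\{1,\|h\|\}\ge cq/n$, which is the lower bound. ∎
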